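\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\seq}[2]{\bm{#1}^{(#2)}}
\newcommand{\proj}[1]{\mathbf{P}_{>#1}^{\perp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the generalization bound for OPTQ\\ by exchanging one sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

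\begin{document}
\maketitle

\begin{abstract}
The quantization algorithm OPTQ rounds the weights of a neural network so as to fit a calibration dataset. George and Saab showed that, with enough regularization, the regularized calibration error controls the expected error on a test point, simultaneously for all error vectors. Their proof uses the matrix Chernoff inequality and, through it, Lieb's concavity theorem. We give a one-page proof from the spectral theorem and Markov's inequality. Its main step is to exchange a single calibration point with the test point. The argument holds for a wider range of the regularization parameter $\lambda$, and it reduces the factor in the bound from $1+O(\lambda^{-1/2})$ to $1+O(\lambda^{-1})$.
\end{abstract}

\section{Introduction}

The cost of storing and running a large neural network can be reduced by \emph{quantization}, which replaces its weights by elements of a coarse grid. Post-training methods do this after the network has been trained, usually with the help of a small calibration dataset. One of the most widely used is OPTQ~\citep{frantar}, which rounds one weight at a time and adjusts the remaining weights to offset the resulting error on the calibration data.

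The error of OPTQ on the calibration data was bounded by \citet{zhang}. \citet{gs} then studied its error on unseen data. Their main theorem \citep[Theorem 3.1]{gs} applies to any quantizer: for bounded independent samples, the population error is at most an explicit multiple of the regularized calibration error. They deduce this from the matrix Chernoff inequality of \citet{tropp}, which rests on a deep concavity theorem of \citet{lieb}.

Several lighter approaches to random matrices are known. \citet{aw}, who introduced the use of the trace exponential in tail bounds, rely on the Golden--Thompson inequality. So does \citet{oliveira}, who also places a compensating deterministic matrix inside the exponential. \citet{mr} exchange test and training points to analyze ridge regression, and obtain bounds in expectation. The work closest to ours is that of \citet{mackey}, who extend the exchangeable pairs method of \citet{chatterjee} to matrices. They bound the trace exponential of a centered matrix by deriving and solving a differential inequality.

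In this paper we prove the theorem of George and Saab directly. We borrow two things from \citet{mackey}: symmetrization over an exchanged pair, and a trace form of the trapezoid rule, whose short proof we include. Our contribution is to apply them to an \emph{uncentered} matrix, in which the population second moment is shrunk by just enough to absorb the error of the exchange. The theorem then reduces to one linear inequality between two numbers. There is no change of coordinates, induction over the samples, differential inequality, or parameter to optimize. For completeness, we also prove the resulting bound for OPTQ and the second theorem of \citet{gs}, on stochastic OPTQ. None of our proofs depends on a cited result.

\subsection{Notation}

We follow the notation of \citet{gs}. Vectors and matrices are bold, $\mA_i$ is the $i$-th column of $\mA$, and $\|\cdot\|$ is the Euclidean norm. A subscript on $\ev$ names the only variable being averaged. For a symmetric matrix $\mA$, the positive definite matrix $e^{\mA}$ is obtained by exponentiating the eigenvalues. We write $\mA\preceq\mB$ when $\mB-\mA$ is positive semi-definite. In that case $\tr(\mA\mG)\leq\tr(\mB\mG)$ for every positive semi-definite $\mG$, as one sees by computing both traces in an eigenbasis of $\mG$.

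\section{Setting}

A quantizer receives weights $\bm w\in\R^N$ and a matrix $\mX\in\R^{m\times N}$ whose rows are the calibration points. It returns $\bm q\in(\delta\mathbb Z)^N$, where $\delta>0$ is the grid spacing. With $\bm r:=\bm q-\bm w$, the calibration error is $\|\mX\bm r\|^2$, and the generalization error for a random test point $\bm x$ is $\ev_{\bm x}|\bm x^\T\bm r|^2$. For $\lambda>0$ we put
\[
\tX:=\begin{pmatrix}\mX\\ \sqrt\lambda\,\mI\end{pmatrix},
\qquad\text{so that}\qquad
\|\tX\bm r\|^2=\|\mX\bm r\|^2+\lambda\|\bm r\|^2 .
\]

\subsection{OPTQ}

The details of OPTQ are needed only for Corollary~\ref{cor:optq} and Theorem~\ref{thm:psd}. Let $\seq vi$ minimize $\|\tX\bm v\|$ subject to $\bm v_i=1$ and $\bm v_j=0$ for $j<i$. Starting from $\seq w1=\bm w$, the algorithm sets
\[
\seq w{i+1}=\seq wi+\alpha_i\seq vi,\qquad i=1,\dots,N,
\]
where $\alpha_i$ moves the $i$-th coordinate onto $\delta\mathbb Z$. The output is $\bm q=\seq w{N+1}$.

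Deterministic OPTQ moves to a nearest grid point, so $|\alpha_i|\leq\delta/2$. Stochastic OPTQ rounds up with probability $p_i$, the fractional part of $\seq wi_i/\delta$, and rounds down otherwise. Then $|\alpha_i|\leq\delta$ and, given the earlier steps, $\alpha_i$ has mean zero and variance $p_i(1-p_i)\delta^2\leq\delta^2/4$.

Let $\proj i$ project onto the orthogonal complement of the columns $\tX_{i+1},\dots,\tX_N$. By least squares, $\tX\seq vi=\proj i\tX_i$, and hence
\begin{equation}\label{eq:decomp}
\tX\bm r=\sum_{i=1}^N\alpha_i\,\proj i\tX_i .
\end{equation}
The vectors $\proj i\tX_i$ are pairwise orthogonal, because for $j>i$ the vector $\tX\seq vj$ is a combination of $\tX_{i+1},\dots,\tX_N$. This decomposition appears in \citet{zhang}.

\section{Main results}

We first state the comparison between calibration error and generalization error. Its last assertion is exactly Theorem~3.1 of \citet{gs}.

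\begin{theorem}\label{thm:main}
Let $\bm x\in\R^N$ be a random vector with $\|\bm x\|\leq R$ almost surely, and let the rows $\seq x1,\dots,\seq xm$ of $\mX$ be independent copies of $\bm x$. Let $\epsilon\in(0,1)$ and $\lambda>R^2\log(N/\epsilon)$, and put
\[
\kappa:=\frac{R^2\log(N/\epsilon)}{\lambda}.
\]
With probability at least $1-\epsilon$ over $\mX$, every $\bm r\in\R^N$ satisfies
\begin{equation}\label{eq:main}
\ev_{\bm x}|\bm x^\T\bm r|^2\leq\frac{1+\kappa}{1-\kappa}\cdot\frac1m\left(\|\mX\bm r\|^2+\lambda\|\bm r\|^2\right).
\end{equation}
In particular, if $\lambda>2R^2\log(N/\epsilon)$, the same holds with $(1+\kappa)/(1-\kappa)$ replaced by
\begin{equation}\label{eq:old}
\left(1-\sqrt{\frac{2R^2\log(N/\epsilon)}{\lambda}}\right)^{-1}.
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:main}, and the idea is as follows. Let $\mSig:=\ev[\bm x\bm x^\T]$ and $c:=(1-\kappa)/(1+\kappa)$. We want $cm\mSig-\mX^\T\mX\preceq\lambda\mI$. Let $\mM$ be the left side multiplied by $\log(N/\epsilon)/\lambda$, so that the quadratic form $e^{\mM}$ is large in the directions that the calibration data underrepresent. A test point and a calibration point are exchangeable, and exchanging them changes $\mM$ only slightly. As a result, the mean of this form at a calibration point is at least $c$ times its mean at a test point. That statement is precisely $\ev\tr(\mM e^{\mM})\leq0$, which makes a large eigenvalue of $\mM$ unlikely.

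Since \eqref{eq:main} is uniform in $\bm r$, it applies to error vectors that depend on $\mX$. For OPTQ it gives the following, which contains Corollary~3.2 of \citet{gs}.

\begin{corollary}\label{cor:optq}
In the setting of Theorem~\ref{thm:main}, let OPTQ quantize $\bm w$ to $\bm q$ using $\tX$. Put $C=1/4$ in the deterministic case and $C=1$ in the stochastic case. With probability at least $1-\epsilon$ over $\mX$,
\[
\ev_{\bm x}|\bm x^\T\bm w-\bm x^\T\bm q|^2\leq\frac{1+\kappa}{1-\kappa}\cdot\frac{C\delta^2}{m}\sum_{i=1}^N\|\proj i\tX_i\|^2 .
\]
\end{corollary}

These bounds ask for less regularization than \eqref{eq:old} does. To make the factor at most $(1-t)^{-1}$, where $0<t<1$, it suffices that $\lambda\geq2R^2\log(N/\epsilon)/t$, whereas \eqref{eq:old} requires $\lambda\geq2R^2\log(N/\epsilon)/t^2$.

The second theorem of George and Saab fixes $\mX$ and uses only the randomness of the rounding.

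\begin{theorem}[{\citealp[Theorem 3.3]{gs}}]\label{thm:psd}
Fix $\mX$, a positive semi-definite $\mA\in\R^{(m+N)\times(m+N)}$, and $\epsilon\in(0,1)$. Let $\bm r$ be the error of stochastic OPTQ, and put $Q:=(\tX\bm r)^\T\mA\tX\bm r$ and $K:=\max_i\|\proj i\tX_i\|^2$. Then $\ev_\alpha Q\leq\frac14\delta^2K\tr\mA$, and with probability at least $1-\epsilon$ over the rounding,
\[
Q\leq2\delta^2\log(2/\epsilon)\,K\tr\mA .
\]
\end{theorem}

The original proof quotes a martingale inequality in Banach spaces due to \citet{pinelis}. Appendix~\ref{app:psd} follows the same reduction and proves the Euclidean case in a few lines, using the hyperbolic cosine as Pinelis does and the chord argument of \citet{hoeffding}. We claim no new idea there.

\section{Comparing proofs}

We compare Appendix~\ref{app:main} with three routes to \eqref{eq:old} through earlier work, counting in each case the results that the route quotes.

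\paragraph{Lieb's theorem}
\citet{gs} conjugate by $(\mSig+\frac\lambda m\mI)^{-1/2}$, split the regularizer into $\lceil\lambda/R^2\rceil$ artificial summands, and apply the matrix Chernoff inequality. The proof of that inequality in \citet{tropp} applies Lieb's theorem once for each summand, bounds the matrix cumulant generating functions, and optimizes a Laplace parameter. We use none of these steps.

\paragraph{The Golden--Thompson inequality}
For identically distributed samples, the method of \citet{aw} can take the place of Lieb's theorem. One removes the samples one at a time with the Golden--Thompson inequality and bounds the matrix moment generating function of each. The difficulty then lies in Golden--Thompson itself, whose usual proof combines an iterated trace inequality for matrix powers with the Lie--Trotter limit \citep[Section 5]{oliveira}. Lemma~\ref{lem:trap}, which plays the corresponding role here, is a scalar inequality summed over pairs of eigenvalues, and we use it once.

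\paragraph{Centered exchangeable pairs}
Theorem~4.1 of \citet{mackey} avoids both of those results. It is proved by differentiating the trace moment generating function, bounding the derivative by a conditional variance, integrating, and optimizing. To use it here one would again conjugate the sum to have mean $\mI$. Bounding its conditional variance as in \eqref{eq:square} below then gives \eqref{eq:old} with $4R^2$ in place of $2R^2$, which falls short of the theorem. With the uncentered matrix, the variance term is a combination of the same two numbers that we are comparing, so it is absorbed by rearranging.

\medskip
The improved factor in \eqref{eq:main} is a by-product, and the heavier tools can also reach it. Applying Corollary~3.3 of \citet{tropp} to the same uncentered matrix allows the somewhat better value $c=(1-e^{-\kappa})/\kappa$. See \citet{howard} for a general treatment of such compensated exponential bounds.

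\section{Conclusion}

The generalization bound of George and Saab follows from one exchange of a calibration point with a test point. The only inequality for noncommuting exponentials that the argument needs is the trapezoid rule, and the regularization parameter serves as the threshold in Markov's inequality.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:optq}}\label{app:main}

We begin with the trapezoid rule for traces. It is the exponential case of the mean value trace inequality of \citet[Lemma 3.4]{mackey}.

\begin{lemma}\label{lem:trap}
If $\mA,\mB\in\R^{N\times N}$ are symmetric and $\mD=\mA-\mB$, then
\[
\tr\big[\mD(e^{\mA}-e^{\mB})\big]\leq\tfrac12\tr\big[\mD^2(e^{\mA}+e^{\mB})\big].
\]
\end{lemma}

\begin{proof}
Take orthonormal eigenbases $\mA\seq uj=s_j\seq uj$ and $\mB\seq zk=t_k\seq zk$, and put $\gamma_{jk}=\langle\seq uj,\seq zk\rangle$. Then $\langle\seq uj,\mD\seq zk\rangle=(s_j-t_k)\gamma_{jk}$. For any matrix $\mG$ we have $\tr(\mD\mG)=\sum_{j,k}\langle\seq uj,\mD\seq zk\rangle\langle\seq uj,\mG\seq zk\rangle$. Choosing $\mG=e^{\mA}-e^{\mB}$ and then $\mG=e^{\mA}\mD+\mD e^{\mB}$ turns the claim into
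\[
\sum_{j,k}\gamma_{jk}^2\,(s_j-t_k)(e^{s_j}-e^{t_k})
\leq\sum_{j,k}\gamma_{jk}^2\,(s_j-t_k)^2\,\frac{e^{s_j}+e^{t_k}}2 .
\]
This holds term by term, since the average of the convex function $e^s$ over an interval is at most the average of its two endpoint values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mSig=\ev[\bm x\bm x^\T]$, $\theta=\log(N/\epsilon)/\lambda>0$, and $c=(1-\kappa)/(1+\kappa)>0$. Take the test point $\bm x$ independent of $\mX$, and define the bounded random matrices
\[
\mM=\theta\big(cm\mSig-\mX^\T\mX\big),\qquad
\mZ=\theta\,\bm x\bm x^\T,\qquad
\mY=\theta\,\seq x1{\seq x1}^\T,\qquad
\mD=\mZ-\mY .
\]
Since $\theta R^2=\kappa$, we have $\mZ^2=\theta\|\bm x\|^2\mZ\preceq\kappa\mZ$, and likewise $\mY^2\preceq\kappa\mY$. Therefore
\begin{equation}\label{eq:square}
\mD^2\preceq(\mZ-\mY)^2+(\mZ+\mY)^2=2(\mZ^2+\mY^2)\preceq2\kappa(\mZ+\mY).
\end{equation}

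We compare the two numbers $a=\ev\tr(\mZ e^{\mM})$ and $b=\ev\tr(\mY e^{\mM})$. Recall that $\mX^\T\mX=\sum_i\seq xi{\seq xi}^\T$. Exchanging $\bm x$ with $\seq x1$ turns $(\mD,\mM)$ into $(-\mD,\mM-\mD)$, so these two pairs have the same distribution. Using this fact twice, together with Lemma~\ref{lem:trap} and \eqref{eq:square}, we get
\begin{align*}
a-b=\ev\tr\big[\mD e^{\mM}\big]
&=\tfrac12\,\ev\tr\big[\mD(e^{\mM}-e^{\mM-\mD})\big]\\
&\leq\tfrac14\,\ev\tr\big[\mD^2(e^{\mM}+e^{\mM-\mD})\big]
=\tfrac12\,\ev\tr\big[\mD^2e^{\mM}\big]
\leq\kappa(a+b).
\end{align*}
Rearranged, this says $ca\leq b$.

The matrix $\mZ$ has mean $\theta\mSig$ and is independent of $\mM$, and the $m$ calibration points enter $\mM$ symmetrically. Hence $\ev\tr(\mM e^{\mM})=m(ca-b)\leq0$. The inequality $1-s\leq e^{-s}$ can be written as $e^s\leq1+se^s$, and summing it over the eigenvalues of $\mM$ gives
\[
\ev\tr e^{\mM}\leq N+\ev\tr(\mM e^{\mM})\leq N .
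\]
By Markov's inequality, $\tr e^{\mM}\leq N/\epsilon=e^{\theta\lambda}$ with probability at least $1-\epsilon$. On this event every eigenvalue of $\mM$ is at most $\theta\lambda$, that is,
\[
cm\mSig\preceq\mX^\T\mX+\lambda\mI .
\]
As $\ev_{\bm x}|\bm x^\T\bm r|^2=\bm r^\T\mSig\bm r$, this is \eqref{eq:main} for all $\bm r$ at once. Finally, if $2\kappa<1$, then $c\geq1-2\kappa\geq1-\sqrt{2\kappa}>0$, so $1/c$ is at most the factor \eqref{eq:old}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optq}]
The terms of \eqref{eq:decomp} are orthogonal and $\alpha_i^2\leq C\delta^2$. Thus $\|\tX\bm r\|^2\leq C\delta^2\sum_i\|\proj i\tX_i\|^2$, which we substitute into \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:psd}}\label{app:psd}

The following lemma controls one rounding step.

\begin{lemma}\label{lem:cosh}
Let $\bm h$ be a fixed vector, and let $\bm d$ be a mean-zero random vector with $\|\bm d\|\leq\rho$. Then $\ev\cosh\|\bm h+\bm d\|\leq e^{\rho^2/2}\cosh\|\bm h\|$.
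\end{lemma}

\begin{proof}
The variable $W=\|\bm h\|^2+2\langle\bm h,\bm d\rangle+\rho^2$ is at least $\|\bm h+\bm d\|^2$. It lies in the interval with endpoints $(\|\bm h\|\pm\rho)^2$, and its mean is the midpoint. The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is increasing and convex for $s\geq0$. Bounding it by its chord over this interval gives
\[
\ev\cosh\|\bm h+\bm d\|\leq\ev\cosh\sqrt W
\leq\frac{\cosh(\|\bm h\|+\rho)+\cosh(\|\bm h\|-\rho)}2=\cosh\rho\,\cosh\|\bm h\| .
\]
The lemma follows because $\cosh\rho\leq e^{\rho^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
The vectors $\seq gi=\mA^{1/2}\proj i\tX_i$ do not depend on the rounding, and $Q=\|\sum_i\alpha_i\seq gi\|^2$ by \eqref{eq:decomp}. Normalize the orthogonal vectors $\proj i\tX_i$ and extend them to an orthonormal basis. Computing $\tr\mA$ in this basis shows that
\[
V:=\sum_i\|\seq gi\|^2\leq K\tr\mA .
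\]
Each $\alpha_i$ has mean zero given the earlier steps, so the cross terms in $\ev_\alpha Q$ vanish. Thus $\ev_\alpha Q=\sum_i\ev[\alpha_i^2]\,\|\seq gi\|^2\leq\delta^2V/4$, which gives the first claim.

For the second claim we may assume $V>0$, since otherwise $Q=0$. Let $\tau>0$. Apply Lemma~\ref{lem:cosh} conditionally at each step, with $\bm h=\tau\sum_{j<i}\alpha_j\seq gj$, $\bm d=\tau\alpha_i\seq gi$, and $\rho=\tau\delta\|\seq gi\|$. This gives
\[
\ev_\alpha e^{\tau\sqrt Q}\leq2\,\ev_\alpha\cosh\big(\tau\sqrt Q\big)\leq2e^{\tau^2\delta^2V/2}.
\]
By Markov's inequality, $\sqrt Q\leq\tau^{-1}\log(2/\epsilon)+\tau\delta^2V/2$ with probability at least $1-\epsilon$. Taking $\tau^2=2\log(2/\epsilon)/(\delta^2V)$ yields $Q\leq2\delta^2\log(2/\epsilon)V\leq2\delta^2\log(2/\epsilon)K\tr\mA$.
\end{proof}

\end{document}
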